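# Beyond the conjugate pairs of the SPRT: simultaneous best responses on finite alphabets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the testing game of Cao, Zhang, and Zou (2022), an adversary selects a null distribution $p$ and an alternative $q$, and a defender is rewarded for its error exponents per expected sample. A single sequential probability ratio test (SPRT) is an asymptotic best response to many attacks, since every $p$ in an open set has a conjugate alternative. We ask which other pairings of nulls with alternatives admit a single asymptotic best response. On every finite alphabet, we construct two families of such pairings, together with explicit tests. The SPRT is a special member of the first family. Our main theorem is a converse for alphabets with at least five letters. It shows that the two families contain every such pairing that is nonconstant, is twice continuously differentiable on a connected open set, and has likelihood ratios that differ from each other and from one. The converse fails for two and three letters. The case of four letters is left open.

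**KEYWORDS** Conjugate hypotheses; Nash equilibrium; SPRT; Stieltjes function

**SUBJECT CLASSIFICATIONS** 62L10; 62B10; 91A05

## 1. INTRODUCTION

A system that monitors a data stream must choose its detector before it learns how the stream will be attacked. If the attack $(p,q)$ were announced, the defender would use the SPRT of $p$ against $q$ (Wald and Wolfowitz 1948). For some sets of attacks the announcement is worthless to first order, because one test already performs as well against each attack as the SPRT designed for it. This article is about those sets.

The question comes from the equilibrium proof of Cao, Zhang, and Zou (2022). To evaluate a deviation to a null $p$, they note that the SPRT designed for $(p^*,q^*)$ is also an SPRT of $p$ against $p(q^*/p^*)^{\lambda}$, for a suitable $\lambda>0$. Thus one test is a best response along an entire map from nulls to alternatives. Does this property single out the SPRT? If it does not, which other maps are possible?

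Conjugate pairs go back to Wald (1947); see also Berk (1975). The performance of given tests away from their design points was studied by Berk (1976) and by Boroumand and Guillén i Fàbregas (2022). These works begin with a test and compute its behavior. Here the test and the pairing are both unknown.

Recent work on composite and adversarial problems uses a different benchmark. Pan, Li, and Tan (2023) found asymptotic equilibria for several hypotheses under a uniform error constraint. Modak et al. (2025) determined the worst-case exponents against adaptive adversaries with convex classes. Li and Wang (2024) obtained distribution-dependent exponents under a uniform bound on the expected sample size. Ramdas (2026) and Degenne and Serré (2026) studied the optimal rates of tests whose level is uniform over a composite null. In each of these problems, an error probability or a sample size is controlled over a whole class. We let both vary, and require both of Wald's bounds to be attained at each individual pair. To our knowledge, the pairings for which this is possible have not been classified before.

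The contributions, all for finite alphabets and first-order asymptotics, are as follows. (i) We construct two families of pairings, each with an explicit simultaneous best response. (ii) With at least five letters, we prove that there are no other nonconstant smooth pairings without ties, whatever test is used. (iii) We extend the equilibrium condition of Cao, Zhang, and Zou to both families. (iv) We show that the classification is false with two or three letters.

Several ideas are borrowed. The chaining in Lemma 4.1 is the cyclic monotonicity argument of Rockafellar (1966), and the resulting symmetry condition is familiar in optimal transport (Kim and McCann 2010). Lemma 4.3 and the final integration follow the Codazzi and umbilicity arguments of affine geometry (Nomizu and Sasaki 1994). The first family of tests includes a centered form of the statistic of Hoeffding (1965). The second prescribes a distribution-dependent error exponent, as Levitan and Merhav (2002) did for fixed samples. The main new tool is the positive integral representation in Lemma 4.2.

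### 1.1. Article Organization

Section 2 states the problem, and Section 3 collects background. Section 4 contains the constructions and the classification. Section 5 gives examples and counterexamples, and Section 6 lists what remains open. The integral representation is proved in the appendix.

## 2. PROBLEM FORMULATION

Let $X_1,X_2,\ldots$ be independent and identically distributed on $\{1,\ldots,k\}$, and let $\Delta$ be the set of strictly positive distributions on this alphabet. Products and functions of vectors are taken coordinatewise. For $v\in[0,\infty)^k$ and $p\in\Delta$, write
$$|v|=\sum_a v_a,\qquad \Lambda(v)=\sum_a v_a\log\frac{v_a}{|v|},\qquad D(v\|p)=\Lambda(v)-v\cdot\log p .$$
Thus $D(v\|p)\ge0$ is the Kullback–Leibler divergence, extended homogeneously in $v$.

The adversary chooses $(p,q)\in\mathcal P\times\mathcal Q$, where $\mathcal P,\mathcal Q\subset\Delta$ are disjoint. The defender chooses a test $\delta=(T,d)$, with errors $\alpha(p)=\mathbf P_p(d=1)$ and $\beta(q)=\mathbf P_q(d=0)$. Given $\gamma>0$ and attack costs $c_0,c_1$, the utilities are
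$$u_D=\gamma\frac{|\log\beta(q)|}{\mathbf E_p[T]}+\frac{|\log\alpha(p)|}{\mathbf E_q[T]},\qquad u_A=-c_0(p)-c_1(q)-u_D. \tag{2.1}$$
We evaluate these at the errors actually attained, so the test does not depend on the attack. Limits are taken along a sequence of tests $\delta_h=(T_h,d_h)$ as $h\to\infty$.

**Definition 2.1.** *The sequence $(\delta_h)$ is* efficient *at $(p,q)$, $p\ne q$, if its expected sample sizes under $p$ and $q$ are finite, $\alpha_h(p)\to0$, $\beta_h(q)\to0$, and*
$$\frac{|\log\alpha_h(p)|}{\mathbf E_q[T_h]}\to D(q\|p),\qquad \frac{|\log\beta_h(q)|}{\mathbf E_p[T_h]}\to D(p\|q).$$

**Definition 2.2.** *A* pairing *is a $C^2$ map $\Phi:U\to\Delta$ without fixed points, where $U\subset\Delta$ is nonempty, connected, and relatively open. It is* attainable *if one sequence of tests is efficient at $(p,\Phi(p))$ for every $p\in U$. It has* no ties *if the numbers $1,q_1/p_1,\ldots,q_k/p_k$ are distinct whenever $q=\Phi(p)$.*

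No uniformity in $p$ is required, and the form of the tests is unrestricted.

## 3. PRELIMINARIES

### 3.1. Wald's Bounds and Conjugate Pairs

Wald's inequality for the expected sample size (Wald 1947) implies
$$D(q\|p)\,\mathbf E_q[T]\ge(1-\beta(q))|\log\alpha(p)|-\log2,$$
and likewise with the hypotheses exchanged. Whenever $\alpha_h(p),\beta_h(q)\to0$, it follows that
$$\limsup_h\frac{|\log\alpha_h(p)|}{\mathbf E_q[T_h]}\le D(q\|p),\qquad \limsup_h\frac{|\log\beta_h(q)|}{\mathbf E_p[T_h]}\le D(p\|q). \tag{3.1}$$
The SPRT attains both bounds. Hence, among sequences with vanishing errors, the efficient ones are exactly the asymptotic best responses.

A test that stops when $\sum_{i\le n}f(X_i)$ leaves an interval is an SPRT for every pair with $q=pe^{\lambda f}$, $\lambda>0$. These are its conjugate pairs.

### 3.2. Tests Based on Counts

Let $N_n$ be the vector of letter counts after $n$ observations. Take regions $\mathcal R_0,\mathcal R_1\subset[0,\infty)^k$ and a continuous function $\chi$ on $\Delta$, extended arbitrarily to the boundary. Define
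$$T_h=\min\{n\ge1:N_n/h\in\mathcal R_0\cup\mathcal R_1\}\wedge h^2. \tag{3.2}$$
If $T_h<h^2$, decide $1$ exactly when $N_{T_h}/h\in\mathcal R_1$. If $T_h=h^2$, decide $1$ exactly when $\chi(N_{h^2}/h^2)>0$.

**Lemma 3.1.** *Suppose that $\chi(p)<0<\chi(q)$ and that $t_0,t_1>0$ satisfy the following conditions.*

*(a) $D(v\|p)\ge t_1D(q\|p)$ on $\mathcal R_1$, and $D(v\|q)\ge t_0D(p\|q)$ on $\mathcal R_0$.*

*(b) For all small $\epsilon>0$, the points $(t_0+\epsilon)p$ and $(t_1+\epsilon)q$ are interior to $\mathcal R_0$ and $\mathcal R_1$, respectively.*

*Then (3.2) is efficient at $(p,q)$, with $\mathbf E_p[T_h]\sim ht_0$ and $\mathbf E_q[T_h]\sim ht_1$.*

*Proof.* The method of types gives $\mathbf P_p(N_n=N)\le e^{-D(N\|p)}$. Condition (a), together with Hoeffding's inequality at time $h^2$, yields
$$\alpha_h(p)\le(h^2+1)^ke^{-ht_1D(q\|p)}+O(e^{-ch^2})$$
for some $c>0$. By (b) and Hoeffding's inequality, $\mathbf P_q(T_h>\lceil h(t_1+\epsilon)\rceil)$ is exponentially small in $h$. Since $T_h\le h^2$, we get $\mathbf E_q[T_h]\le ht_1+o(h)$. By (3.1), both estimates are sharp to first order. The other two estimates are symmetric. ∎

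## 4. CLASSIFICATION OF ATTAINABLE PAIRINGS

Let $\Gamma$ be a set of pairs of distinct distributions in $\Delta$. We say that $\Gamma$ is of **exponential type** if there are $\sigma\in\mathbb R$ and $f\in\mathbb R^k$ such that each $(p,q)\in\Gamma$ has weights $\lambda_1,\lambda_2>0$ with
$$\frac{D(v\|p)}{\lambda_1}-\frac{D(v\|q)}{\lambda_2}=S(v):=\sigma\Lambda(v)+f\cdot v\quad\text{for all }v. \tag{4.1}$$
Equivalently, $1/\lambda_1-1/\lambda_2=\sigma$ and $\log(q/p)=\lambda_2(\sigma\log p+f)$. The associated test is (3.2) with
$$\mathcal R_1=\{S\ge1\},\qquad \mathcal R_0=\{S\le-1\},\qquad \chi=S. \tag{4.2}$$
For $\sigma=0$, it is a truncated SPRT. Another choice is $S(N_n)=n\{D(N_n/n\|\pi)-R\}$, with $\pi\in\Delta$ and $R>0$.

Reversing the divergences gives the second family. We say that $\Gamma$ is of **mixture type** if there are $\theta\in\mathbb R$ and $w\in\mathbb R^k$ such that each $(p,q)\in\Gamma$ has weights $t_0,t_1>0$ with
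$$t_1D(q\|u)-t_0D(p\|u)=A(u):=\theta-w\cdot\log u\quad\text{for all }u\in\Delta. \tag{4.3}$$
Equivalently, $t_1q-t_0p=w$ and $\Lambda(t_1q)-\Lambda(t_0p)=\theta$. The associated test has $\chi=-A$ and
$$\begin{aligned}
\mathcal R_1&=\{v\ge0:\ v-w\ge0,\ \Lambda(v)-\Lambda(v-w)\ge\theta\},\\
\mathcal R_0&=\{v\ge0:\ v+w\ge0,\ \Lambda(v+w)-\Lambda(v)\le\theta\}.
\end{aligned} \tag{4.4}$$

Both families contain many pairings. Any pair $(p,q)$ and any positive weights determine $S$ or $A$. The partner of a nearby $p'$ is then found by solving
$$\sum_a p'_ae^{\lambda(\sigma\log p'_a+f_a)}=1\qquad\text{or}\qquad \Lambda(tp'+w)-\Lambda(tp')=\theta$$
for $\lambda$ or $t$. At the given pair, the derivatives in these unknowns are $D(q\|p)/\lambda_2$ and $-D(p\|q)$. The implicit function theorem therefore gives one local analytic pairing of each type for each ratio of the weights.

**Theorem 4.1.** *Let $k\ge2$, and let $\Gamma$ be of exponential or mixture type. The associated tests are efficient at every $(p,q)\in\Gamma$, with $\mathbf E_p[T_h]\sim ht_0$ and $\mathbf E_q[T_h]\sim ht_1$.*

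*In the exponential case, $t_0=1/|S(p)|$, $t_1=1/S(q)$, and*
$$|\log\alpha_h(p)|\sim h\lambda_1,\qquad|\log\beta_h(q)|\sim h\lambda_2 .$$
*In the mixture case, $t_0,t_1$ are the weights in (4.3), and*
$$|\log\alpha_h(p)|\sim hA(p),\qquad|\log\beta_h(q)|\sim h|A(q)| .$$

**Theorem 4.2.** *Let $k\ge5$, and let $\Phi$ be a nonconstant pairing with no ties. Then $\Phi$ is attainable if and only if its graph is of exponential type or of mixture type. It cannot be of both types.*

*Moreover, any sequence that is efficient along $\Phi$ satisfies $\mathbf E_p[T_h]\sim a_ht_0$ and $\mathbf E_{\Phi(p)}[T_h]\sim b_ht_1$, where $t_0,t_1$ are as in Theorem 4.1 and $a_h,b_h$ do not depend on $p$.*

*Proof of Theorem 4.1.* We check the conditions of Lemma 3.1. In the exponential case,
$$S(q)=D(q\|p)/\lambda_1>0,\qquad S(p)=-D(p\|q)/\lambda_2<0.$$
On $\mathcal R_1$, (4.1) gives $D(v\|p)\ge\lambda_1=t_1D(q\|p)$, and the bound on $\mathcal R_0$ is symmetric. Condition (b) holds because $S$ is continuous and homogeneous.

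In the mixture case, $A(p)=t_1D(q\|p)>0$ and $A(q)=-t_0D(p\|q)<0$. By (4.4),
$$\begin{aligned}
D(v\|p)&\ge D(v-w\|p)+A(p)\ge A(p)&&\text{on }\mathcal R_1,\\
D(v\|q)&\ge D(v+w\|q)-A(q)\ge -A(q)&&\text{on }\mathcal R_0,
\end{aligned}$$
which is (a). At $t=t_1$, the vector $tq-w=t_0p$ is positive, and $\Lambda(tq)-\Lambda(tq-w)$ equals $\theta$ and has derivative $D(q\|p)>0$. At $t=t_0$, the vector $tp+w$ is positive, and $\Lambda(tp+w)-\Lambda(tp)$ equals $\theta$ and has derivative $-D(p\|q)<0$. This gives (b). ∎

The proof of Theorem 4.2 needs four lemmas. Throughout, $q=\Phi(p)$, $r=q/p$, and $\ell=\log r$. The first lemma shows that the pairing determines the relative sample sizes.

**Lemma 4.1.** *Let $(\delta_h)$ be efficient along $\Phi$, and fix $p^\circ\in U$. The limits*
$$t_0(p)=\lim_h\frac{\mathbf E_p[T_h]}{\mathbf E_{p^\circ}[T_h]},\qquad t_1(p)=\lim_h\frac{\mathbf E_{\Phi(p)}[T_h]}{\mathbf E_{\Phi(p^\circ)}[T_h]}$$
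*exist, are positive and $C^2$, and satisfy*
$$\mathrm d\log t_0=\omega_0:=\frac{\ell\cdot\mathrm dp}{D(p\|q)},\qquad -\mathrm d\log t_1=\omega_1:=\frac{\ell\cdot\mathrm dq}{D(q\|p)}. \tag{4.5}$$
*With $x=t_0p$ and $y=t_1q$, we have*
$$\ell\cdot\mathrm dx=\ell\cdot\mathrm dy=0,\qquad D(y(p')\|p)\ge D(y(p)\|p)\quad(p,p'\in U). \tag{4.6}$$

*Proof.* Let $q'=\Phi(p')$. Efficiency at $(p,q)$ and the bound (3.1) at $(p,q')$ give
$$\limsup_h\frac{\mathbf E_q[T_h]}{\mathbf E_{q'}[T_h]}\le\frac{D(q'\|p)}{D(q\|p)}. \tag{4.7}$$
The logarithm of the right side is $\ell\cdot(q'-q)/D(q\|p)+O(\|q'-q\|^2)$, locally uniformly. Multiply (4.7) over a finite partition of a smooth path from $p$ to $p'$, and then refine the partition. This gives
$$\limsup_h\log\frac{\mathbf E_q[T_h]}{\mathbf E_{q'}[T_h]}\le\int_p^{p'}\omega_1 .$$
The reversed path gives the matching lower bound on the limit inferior. This proves the assertions about $t_1$, and those about $t_0$ follow by exchanging the hypotheses. The equalities in (4.6) restate (4.5), and the inequality follows from (4.7). ∎

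We next encode the derivative of $\Phi$. Adjoin a coordinate $0$, with
$$p_0=q_0=-1,\qquad r_0=1,\qquad\ell_0=0.$$
For $\varphi\in\mathbb R^{k+1}$, put $\langle\varphi\rangle_p=\sum_{a=0}^kp_a\varphi_a$, and similarly for $q$. Then $\langle1\rangle_p=\langle1\rangle_q=0$. Let
$$\mathcal L=\operatorname{span}(1,\ell),\qquad F=\mathbb R^{k+1}/\mathcal L,\qquad V_p=\{\varphi:\langle\varphi\rangle_p=\langle\varphi\ell\rangle_p=0\},$$
and write $[\varphi]$ for the class of $\varphi$ in $F$.

The form $\langle\varphi\varphi'\rangle_p$ has signature $(k,1)$, and its Gram determinant on $(1,\ell)$ is $-D(p\|q)^2<0$. Hence $\mathbb R^{k+1}=\mathcal L\oplus V_p$, and the form is positive definite on $V_p$. Denote by $e^p\in V_p$ the representative of $e\in F$. Then
$$g_p(e,[\varphi])=\langle e^p\varphi\rangle_p$$
is an inner product on $F$. Define $V_q$, $e^q$, and $g_q$ in the same way. Since $rV_q=V_p$, the formula $(Ke)^p=re^q$ defines an operator $K$ on $F$ with $g_q(\cdot,\cdot)=g_p(K\cdot,\cdot)$. It is self-adjoint and positive definite.

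The map $\partial\mapsto[\partial\log|p|]$ identifies the tangent space of $\Delta$ with $F$. Indeed, if $\partial\log|p|=b+c\ell$, then coordinate $0$ gives $b=0$, and applying $\langle\cdot\rangle_p$ gives $c=0$. The same holds for $q$. The derivative of $\Phi$ is therefore represented by the operator $M$ on $F$ defined by
$$M[\partial\log|p|]=[\partial\log|q|].$$

For the two types of pairing,
$$M=(\lambda_2/\lambda_1)I\quad\text{(exponential)},\qquad KM=(t_0/t_1)I\quad\text{(mixture)}. \tag{4.8}$$
Here the weights are differentiable because $\ell\neq0$ and $p,q$ are linearly independent. The first identity follows by differentiating $\ell=\lambda_2(\sigma\log p+f)$. For the second, put $x=t_0p$ and $y=t_1q$. Differentiating the equations after (4.3) gives $\mathrm dx=\mathrm dy$ and $\ell\cdot\mathrm dx=0$. Thus $\mathrm dx/x\in V_p$, $\mathrm dy/y\in V_q$, and $r\,\mathrm dy/y=(t_0/t_1)\,\mathrm dx/x$.

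Our task is to show that attainability forces $M$ or $KM$ to be scalar.

**Lemma 4.2.** *Suppose that $(p,q)$ has no ties. Then the eigenvalues $z_1,\ldots,z_{k-1}$ of $K$ are distinct. There are corresponding eigenvectors $e_j$ and a function $\rho>0$ on $(0,\infty)$, with $\int_0^\infty\rho(s)(1+s)^{-1}\mathrm ds<\infty$, such that for distinct $i,j,m$,*
$$\begin{aligned}
C^p_{ijm}&:=\langle e_i^pe_j^pe_m^p\rangle_p=\int_0^\infty\frac{s^2\rho(s)\,\mathrm ds}{(z_i+s)(z_j+s)(z_m+s)},\\
C^q_{ijm}&:=\langle e_i^qe_j^qe_m^q\rangle_q=\int_0^\infty\frac{z_iz_jz_m\,\rho(s)\,\mathrm ds}{(z_i+s)(z_j+s)(z_m+s)}.
\end{aligned}$$

Appendix A.1 contains the proof.

**Lemma 4.3.** *Let $\Phi$ be attainable with no ties. At each point of $U$, we have $Me_j=\mu_je_j$ with $\mu_j\ge0$. For distinct $i,j,m$,*
$$C^p_{ijm}\det(1,z,z\mu)+C^q_{ijm}\det(\mu,z\mu,1)=0, \tag{4.9}$$
*where the rows of both determinants are indexed by $i,j,m$.*

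*Proof.* Extend $x=t_0p$ and $y=t_1q$ to coordinate $0$, and put $\xi=\log|x|$ and $\eta=\log|y|$. Subscripts on $\xi$ and $\eta$ denote partial derivatives in affine coordinates on $U$. Sums run over all $k+1$ entries.

By $\sum x=0$ and (4.6),
$$\sum x\xi_j=0,\qquad\sum x\xi_j(\eta-\xi)=0.$$
Thus $\xi_j\in V_p$, and likewise $\eta_j\in V_q$. Also $M[\xi_j]=[\eta_j]$. Differentiation gives
$$\begin{aligned}
\sum x(\xi_i\xi_j+\xi_{ij})&=0,\\
\sum x(\xi_i\xi_j+\xi_{ij})(\eta-\xi)&=-\sum x\xi_j(\eta_i-\xi_i).
\end{aligned} \tag{4.10}$$
Consequently,
$$\sum x\xi_j\eta_i=\sum x\xi_i\eta_j\quad\text{throughout }U, \tag{4.11}$$
so $M$ is self-adjoint for $g_p$. Exchanging $(x,\xi)$ and $(y,\eta)$ shows that it is self-adjoint for $g_q$ as well. It therefore commutes with $K$ and is diagonal in the basis $(e_j)$.

By (4.6), the $j$th partial derivative of $p'\mapsto D(y(p')\|p)$ is $\sum y'\eta_j'(\xi'-\xi)$, where primes denote evaluation at $p'$. Its Hessian at the minimizer $p'=p$ is therefore $t_1g_q(M\cdot,\cdot)$. Hence $\mu_j\ge0$.

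Now differentiate (4.11). The result says that
$$\Theta_{ijm}=\frac1{t_0}\sum x\{(\xi_i\xi_j+\xi_{ij})\eta_m-\xi_m\eta_{ij}\}$$
is symmetric in its three indices. The same is true of
$$\Theta'_{ijm}=\frac1{t_1}\sum y\{(\eta_i\eta_j+\eta_{ij})\xi_m-\eta_m\xi_{ij}\}.$$
Choose the coordinates so that $\xi_j=e_j^p$ and $\eta_j=\mu_je_j^q$ at the point under consideration. For $i\ne j$, orthogonality and (4.10) give $\xi_i\xi_j+\xi_{ij}\in V_p$. Similarly, $\eta_i\eta_j+\eta_{ij}\in V_q$. Since $e_m^p-e_m^q\in\mathcal L$, for distinct indices we obtain
$$\Theta_{ijm}=\mu_mC^p_{ijm}+n_m,\qquad\Theta'_{ijm}=\mu_i\mu_jC^q_{ijm}-z_mn_m,$$
where $n_m=g_p(e_m,[\mu_m\xi_{ij}-\eta_{ij}])$. Eliminating $n_m$ yields
$$z_m\mu_mC^p_{ijm}+\mu_i\mu_jC^q_{ijm}=z_m\Theta_{ijm}+\Theta'_{ijm}.$$
As $m$ runs through the triple, the left sides thus form a vector in the span of $1$ and $z$. Its determinant with $1$ and $z$ vanishes, and this is (4.9). ∎

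**Lemma 4.4.** *In the setting of Lemma 4.3, let $k\ge5$. At each point of $U$, either $M$ or $KM$ is scalar.*

*Proof.* Take any four indices and label them $1,\ldots,4$. Define
$$\nu_n=\int_0^\infty\frac{s^n\rho(s)\,\mathrm ds}{\prod_{j=1}^4(z_j+s)},\qquad L_0(z)=\nu_0z+\nu_1,\qquad L_1(z)=\nu_2z+\nu_3.$$
The numbers $\nu_0,\ldots,\nu_3$ are finite and positive, and $\nu_0\nu_3>\nu_1\nu_2$ by the Cauchy–Schwarz inequality. Hence each of
$$\{L_0,\ zL_0,\ zL_1\},\qquad\{L_0,\ L_1,\ zL_1\} \tag{4.12}$$
is a basis of the polynomials of degree at most two.

Let $P_i$ and $Q_i$ be $(-1)^i$ times the two determinants in (4.9) for the triple that omits $i$. By cofactor expansion, $P\in\mathbb R^4$ is orthogonal to $1,z,z\mu$, and $Q$ is orthogonal to $1,\mu,z\mu$. By Lemma 4.2, equation (4.9) reads
$$L_1(z_i)P_i+\frac{z_1z_2z_3z_4}{z_i}L_0(z_i)Q_i=0 .$$
Put $\tau_i=P_i/L_0(z_i)$. Then $P=\tau L_0(z)$, and $Q$ is a nonzero multiple of $\tau zL_1(z)$. It follows that $\tau$ is orthogonal to the first basis in (4.12), and $\tau z\mu$ is orthogonal to the second.

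On four distinct points, the vectors orthogonal to all quadratics form a line, spanned by a vector with no zero entry. So either $z\mu$ is constant on the four indices or $\tau=0$. If $\tau=0$, then $P=Q=0$. From $P=0$ we get $z\mu=az+b$. Then $\det(\mu,z\mu,1)=ab\det(1/z,z,1)$, so $Q=0$ forces $ab=0$.

Thus $\mu$ or $z\mu$ is constant on every set of four indices. If some $\mu_j$ vanishes, then all do. Otherwise, two such sets that share three indices must satisfy the same alternative, because the $z_j$ are distinct. Any two sets of four indices are linked by a chain of such overlaps. ∎

*Proof of Theorem 4.2.* Sufficiency is Theorem 4.1. The two types are mutually exclusive by (4.8), because $K$ is not scalar.

Suppose that $\Phi$ is attainable. Since it is nonconstant, the open set $\{M\ne0\}$ is nonempty. Let $W$ be one of its components. By Lemma 4.4, $W$ is covered by the relatively closed sets $\{M\text{ scalar}\}$ and $\{KM\text{ scalar}\}$. They are disjoint in $W$, so one of them is all of $W$.

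*Case 1: $M=\mu I$ on $W$, with $\mu>0$.* In the original $k$ coordinates, $\mathrm d\log q-\mu\,\mathrm d\log p$ takes values in $\mathbb R\ell$. Put
$$\lambda=t_0D(p\|q),\qquad\zeta=\ell/\lambda,\qquad\sigma=(\mu-1)/\lambda.$$
We have $x\cdot\zeta=-1$ and $\zeta\cdot\mathrm dx=0$, so $p\cdot\mathrm d\zeta=0$. Hence $\mathrm d\zeta-\sigma\,\mathrm d\log p$ takes values in $\mathbb R\ell$ and is orthogonal to $p$. Since $p\cdot\ell\ne0$, it vanishes.

Exterior differentiation now gives $\mathrm d\sigma\wedge\mathrm d\log p=0$. As $\mathrm d\log p$ has rank $k-1\ge2$, the function $\sigma$ is constant on $W$. Therefore $\zeta=\sigma\log p+f$ for a constant vector $f$. This is (4.1), with $\lambda_2=\lambda$ and $\lambda_1=\lambda/\mu$.

If $W$ had a boundary point $\bar p\in U$, then $\mu\to0$ there. Passing to the limit in (4.1) would give $S(v)=-D(v\|\Phi(\bar p))/\lambda(\bar p)\le0$ for all $v$. This contradicts $S(\Phi(p))>0$ for $p\in W$. Hence $W=U$.

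*Case 2: $KM=bI$ on $W$, with $b>0$.* In the notation of Lemma 4.3, $r\,\mathrm d\eta=b\,\mathrm d\xi$. That is, $\mathrm dy=c\,\mathrm dx$ with $c=bt_1/t_0>0$. Then $\mathrm dc\wedge\mathrm dx=0$, so $c$ is constant, and so is $y-cx$. Furthermore,
$$\mathrm d\{\Lambda(y)-\Lambda(cx)\}=\ell\cdot\mathrm dy=0 .$$
This is (4.3), with weights $ct_0$ and $t_1$. At a boundary point of $W$ in $U$, continuity would give $\mathrm dy=c\,\mathrm dx\ne0$, and hence $M\ne0$. This is impossible, so again $W=U$.

Finally, the limits in Lemma 4.1 depend only on $\Phi$. Comparing any efficient sequence with the one in Theorem 4.1 gives the assertion about sample sizes. ∎

Theorem 4.1 also yields equilibria. It shows that $\lambda_1,t_0$ are determined by $p$ alone and that $\lambda_2,t_1$ are determined by $q$ alone, and we now index them accordingly.

**Corollary 4.1.** *Let $k\ge2$, and let $\Gamma$ be of either type. Suppose that every $p\in\mathcal P$ is the first member of a pair in $\Gamma$ and every $q\in\mathcal Q$ is the second member of one. For all $(p,q)\in\mathcal P\times\mathcal Q$, the utility $u_D$ of the associated tests converges to*
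$$J(p,q)=\begin{cases}\gamma\lambda_2(q)|S(p)|+\lambda_1(p)S(q)&\text{(exponential)},\\[2pt] \gamma|A(q)|/t_0(p)+A(p)/t_1(q)&\text{(mixture)}.\end{cases}$$
*If a minimizer $(p^*,q^*)$ of $c_0+c_1+J$ over $\mathcal P\times\mathcal Q$ belongs to $\Gamma$, then it forms an asymptotic Nash equilibrium with these tests. That is, no other attack has a larger limiting $u_A$, and no sequence with vanishing errors at $(p^*,q^*)$ has a larger $\limsup u_D$ there.*

*Proof.* Substitute Theorem 4.1 into (2.1) to obtain $J$. The adversary's inequality is the assumed minimality. The defender's inequality follows from efficiency and (3.1). ∎

For $\sigma=0$ and $f=\log(q^*/p^*)$, the minimization is condition (4.1) of Cao, Zhang, and Zou (2022).

## 5. EXAMPLES

### 5.1. Contamination by an Unknown Distribution

Fix a nominal distribution $\pi\in\Delta$ and $R>0$. In (4.3), take $w=-\pi$ and $\theta=R-\Lambda(\pi)$, so that $A(u)=R-D(\pi\|u)$. For $q\neq\pi$, the function
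$$t\mapsto\Lambda(tq)+\Lambda(\pi)-\Lambda(tq+\pi)$$
has derivative $D(q\|p_t)>0$, where $p_t=(tq+\pi)/(t+1)$. It increases from $0$ to $D(\pi\|q)$. Thus every $q$ with $D(\pi\|q)>R$ has a unique partner $p_t$, obtained by setting this function equal to $R$. The single test (4.4) efficiently separates each such $q$ from its diluted version, without knowing the direction of the contamination.

For a concrete game, let $\pi$ be uniform, let $\mathbf 1_a$ be the point mass at $a$, and take $0<\epsilon_0<\epsilon_1<1$. Put
$$\mathcal P=\{(1-\epsilon_0)\pi+\epsilon_0\mathbf 1_a\}_{a\le k},\qquad\mathcal Q=\{(1-\epsilon_1)\pi+\epsilon_1\mathbf 1_a\}_{a\le k},$$
with costs that do not depend on $a$. The $k$ pairs with a common letter have $t=\epsilon_0/(\epsilon_1-\epsilon_0)$ and, by symmetry, the same $R$. The function $J$ is constant on $\mathcal P\times\mathcal Q$. By Corollary 4.1, each of these pairs forms an equilibrium with (4.4).

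Both classes average to $\pi$, so no log-likelihood ratio has negative drift throughout $\mathcal P$ and positive drift throughout $\mathcal Q$. Conditions (4.2) and (4.3) of Cao, Zhang, and Zou (2022) therefore cannot both hold in this game.

### 5.2. Alphabets with Two or Three Letters

**Proposition 5.1.** *For $k=2$ and $k=3$, there are nonconstant, analytic, attainable pairings with no ties that are of neither type.*

*Proof.* Fix a pair $(p^\circ,q^\circ)$ with no ties. Suppose that an analytic pairing through it has $M$ self-adjoint for both $g_p$ and $g_q$ everywhere, with positive eigenvalues at $p^\circ$. We first show that it is attainable near $p^\circ$.

Differentiating the form $\omega_0$ in (4.5) gives
$$D(p\|q)\,\mathrm d\omega_0=\sum_a p_a\,\mathrm d\ell_a\wedge(\mathrm d\log p_a+\omega_0).$$
Since $\mathrm d\log|p|+\omega_0$ takes values in $V_p$, the right side is the form
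$$(e,e')\mapsto g_p(Me,e')-g_p(e,Me').$$
So $\omega_0$ is closed, and by symmetry so is $\omega_1$. On a small ball $U$ about $p^\circ$, define $t_0,t_1$ by (4.5), and put $x=t_0p$ and $y=t_1q$.

As computed in Lemma 4.3, the functions $p'\mapsto D(y(p')\|p)$ and $p'\mapsto D(x(p')\|\Phi(p))$ are stationary at $p'=p$, with Hessians $t_1g_q(M\cdot,\cdot)$ and $t_0g_p(M\cdot,\cdot)$. After shrinking $U$, both are convex on $U$ for every $p\in U$. We may also assume that $\Phi$ is an open map and that an affine function $\chi$ is negative on $U$ and positive on $\Phi(U)$. Lemma 3.1 then applies at every pair, with
$$\mathcal R_0=\{tx(p'):t\ge1,\ p'\in U\},\qquad\mathcal R_1=\{ty(p'):t\ge1,\ p'\in U\}.$$

For $k=2$, self-adjointness is automatic. By (4.8), a given positive value of $M$ at $p^\circ$ determines one local pairing of each type. Choose $\Phi$ with that first derivative and with a second derivative different from both.

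For $k=3$, choose affine coordinates with $[\partial_1\log|p|]=e_1+e_2$ at $p^\circ$. Self-adjointness is the system
$$g([\partial_1\log|p|],[\partial_2\log|q|])=g([\partial_2\log|p|],[\partial_1\log|q|]),\qquad g\in\{g_p,g_q\}.$$
The functionals $g_p(e_1+e_2,\cdot)$ and $g_q(e_1+e_2,\cdot)$ are independent because $z_1\ne z_2$. The system can therefore be solved analytically for $\partial_2q$. By the Cauchy–Kovalevskaya theorem, it has a local solution for any analytic data on the first coordinate axis passing through $q^\circ$.

Choose data with $M(e_1+e_2)=\mu_1e_1+\mu_2e_2$ at $p^\circ$, where $\mu_1,\mu_2>0$, $\mu_1\ne\mu_2$, and $z_1\mu_1\ne z_2\mu_2$. Since $M$ commutes with $K$, it equals $\operatorname{diag}(\mu_1,\mu_2)$ there. The pairing is locally attainable, and (4.8) excludes both types. ∎

## 6. CONCLUSION

The SPRT is not the only test that is an asymptotic best response along a full pairing of nulls with alternatives. With at least five letters, however, the possibilities are few. A nonconstant $C^2$ pairing without ties is attainable exactly when all its pairs share one weighted difference of divergences, as in (4.1), or of reversed divergences, as in (4.3).

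We have not settled the case $k=4$. There, (4.9) is a single equation, and Lemma 4.4 does not apply. Pairings with ties, nonsmooth pairings, and general sample spaces are also outside the classification. All efficiency statements are pointwise and of first order.

## APPENDIX

### A.1. Proof of Lemma 4.2

For $z\in\mathbb C\setminus(-\infty,0]$, define
$$\psi_z=\frac{\ell-\log z}{r-z}=\int_0^\infty\frac{\mathrm ds}{(r+s)(z+s)},\qquad H_n(z)=\langle\ell^n\psi_z\rangle_q\quad(n=0,1,2),$$
where the integral gives the value at $z=r_a$. By the strict form of Jensen's inequality,
$$G_0(s):=\Big\langle\frac1{r+s}\Big\rangle_q=\mathbf E_p\Big[\frac r{r+s}\Big]-\frac1{1+s}<0\qquad(s>0). \tag{A.1}$$
Hence $H_0(z)=\int_0^\infty G_0(s)(z+s)^{-1}\mathrm ds$ is negative for $z>0$ and nonreal for nonreal $z$. The function
$$\kappa=H_2-H_1^2/H_0$$
is therefore analytic on the slit plane.

**Step 1: $\kappa$ is the Stieltjes transform of a positive density.** For $s>0$, put $G_n(s)=\langle(\ell-\log s)^n/(r+s)\rangle_q$. At $z=-s+\mathrm i0$,
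$$\psi_z=\frac{\ell-\log s-\mathrm i\pi}{r+s},\qquad H_0=G_1-\mathrm i\pi G_0\ne0 .$$
Thus $\kappa$ extends continuously to each side of the negative axis, with conjugate values on the two sides.

The expression $H_2-H_1^2/H_0$ is unchanged when the factor $\ell^n$ in $H_n$ is replaced by $(\ell-\log s)^n$. This replacement turns $H_n$ into $G_{n+1}-\mathrm i\pi G_n$. Expanding, we find
$$\rho(s):=-\frac1\pi\operatorname{Im}\kappa(-s+\mathrm i0)=\frac{(G_0G_2-G_1^2)(G_2+\pi^2G_0)}{G_1^2+\pi^2G_0^2}. \tag{A.2}$$

The following estimates are uniform in $\arg z$. As $z\to0$, we have $H_0\to-D(p\|q)$ and $H_1,H_2=O(|\log z|)$, so $\kappa=O(|\log z|^2)$. As $z\to\infty$, we have $zH_0\to-D(q\|p)$ and $H_1,H_2=O(|\log z|/|z|)$, so $\kappa=O(|\log z|^2/|z|)$. Cauchy's formula on a keyhole contour gives the absolutely convergent representation
$$\kappa(z)=\int_0^\infty\frac{\rho(s)}{z+s}\,\mathrm ds . \tag{A.3}$$

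We show that both factors in the numerator of (A.2) are negative. The quadratic form $\varphi\mapsto\langle\varphi^2/(r+s)\rangle_q$ on $\mathcal L$ is negative at $\varphi=1$, by (A.1). It is positive at $\varphi=\ell$, because $\ell_0=0$. Its determinant $G_0G_2-G_1^2$ is therefore negative.

For the second factor, apply the same contour formula to $(\log^2z+\pi^2)/(z+1)$, whose singularity at $-1$ is removable from each side of the cut. After rescaling, it gives
$$\frac{\log^2(r/s)+\pi^2}{r+s}=2\int_0^\infty\frac{\log(t/s)}{t-s}\,\frac{\mathrm dt}{r+t}.$$
Consequently,
$$G_2(s)+\pi^2G_0(s)=2\int_0^\infty\frac{\log(t/s)}{t-s}\,G_0(t)\,\mathrm dt<0 .$$
This proves that $\rho>0$.

**Step 2: the eigenvectors.** Let $Ke=ze$, and put $\phi=e^p-e^q=b\ell+c$. From $re^q=ze^p$ we get $(r-z)e^q=z\phi$, and hence
$$z\phi\psi_z=(\ell-\log z)e^q. \tag{A.4}$$
Applying $\langle\cdot\rangle_q$ gives $bH_1(z)+cH_0(z)=0$.

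If $b=0$, then $c=0$ and $(r-z)e^q=0$. As there are no ties, $e^q$ has at most one nonzero entry, and $\langle e^q\rangle_q=0$ forces $e=0$. The linear functional $e\mapsto b$ is thus injective on each eigenspace, so the eigenvalues are simple.

Normalize $e_j$ by $b=1$. Then $\phi_j=\ell-H_1(z_j)/H_0(z_j)$. Multiplying (A.4) by $\ell$ and applying $\langle\cdot\rangle_q$ gives
$$\kappa(z_j)=z_j^{-1}\langle\ell^2e_j^q\rangle_q=\langle\ell^2e_j^p\rangle_p. \tag{A.5}$$

**Step 3: the triple products.** Fix distinct $i,j,m$, and let $B_n=\langle e_i^pe_j^pe_m^pr^{-n}\rangle_p$. Since $e_j^q=z_je_j^p/r$,
$$C^p_{ijm}=B_0,\qquad C^q_{ijm}=z_iz_jz_mB_2 .$$
Also, $\phi_j=(1-z_j/r)e_j^p$ and $\phi_j\phi_m-\ell^2\in\mathcal L$. By (A.5),
$$\kappa(z_i)=\langle e_i^p\phi_j\phi_m\rangle_p=B_0-(z_j+z_m)B_1+z_jz_mB_2 .$$
The same holds after permuting the indices. So at the three points $z\in\{z_i,z_j,z_m\}$,
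$$\kappa(z)=B_0+(z-z_i-z_j-z_m)B_1+\frac{z_iz_jz_m}{z}B_2 .$$
The second divided difference of $\kappa$ at these points is therefore $B_2$, and that of $z^2\kappa$ is $B_0$.

The second divided differences of $1/(z+s)$ and $z^2/(z+s)$ are, respectively, $1$ and $s^2$ divided by $(z_i+s)(z_j+s)(z_m+s)$. Substituting (A.3) gives both formulas of the lemma. ∎
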